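# A SHORT CONVERGENCE PROOF FOR A CORRECTED SSLE ALGORITHM FOR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zhu and Fang proposed a sequential system of linear equations (SSLE) algorithm for programs with linear complementarity constraints, and stated that it converges globally and superlinearly. Both statements are false as printed: the method can stall or cycle on a strongly convex quadratic problem. We add one descent test, correct the predicted decrease used in the line search, and give a short, self-contained proof of both conclusions for the resulting method. Global convergence needs only the original regularity, boundedness and lower level nondegeneracy assumptions. The superlinear rate also uses the original second order condition and a Dennis–Moré condition, which we supply in place of a hypothesis that is invoked there but not stated. Upper level strict complementarity is not required.

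*Mathematics Subject Classification:* 90C33, 90C30, 65K05.

*Keywords and phrases:* complementarity constraints, SSLE method, working set, global convergence, superlinear convergence.

## 1. Introduction

Optimization problems with an equilibrium among their constraints arise in design, economics and hierarchical games [7]. We study the case in which the equilibrium is a linear complementarity problem:

$$
\min f(x,y)\quad\text{s.t.}\quad Ax\le b,\quad w=Nx+My+q,\quad 0\le w\perp y\ge0. \tag{1.1}
$$

Here $x\in\mathbb R^n$, $y,w\in\mathbb R^m$, and $A$ has rows $a_1,\dots,a_p$.

Fukushima, Luo and Pang [5] treated (1.1) by sequential quadratic programming, using the Fischer–Burmeister function [4]. Li and Jian [6] gave an SSLE method, in which linear systems replace the quadratic subproblems. Building on it, Zhang, Zhu and Fang [12] smoothed the Fischer–Burmeister function only near the origin, in the spirit of successive approximation [11]. They state that every accumulation point of their Algorithm A is stationary [12, Theorem 3.1], and that the convergence is superlinear [12, Theorem 4.2]. The first statement is deduced from lemmas that are not proved there, and the second is given without proof. A recent local theory without strict complementarity, for a method whose subproblems retain the complementarity constraints, is in [9].

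The two theorems of [12] cannot be proved as printed, since Example 2.1 below refutes them. We prove their full conclusions for a corrected method, Algorithm B. The assumptions are taken from [12], with one exception. Its hypothesis "H 4.2" is used but not formulated in the text available to us, and we take it to be a Dennis–Moré condition. We know [6] only through its description in [12], and make no claim about its correctness.

The proof is short because one lemma, Lemma 3.2, yields both stationarity and identification of the active set. Convergence of the whole sequence then comes from the same estimate as the rate. We need no formula for the inverse of the coefficient matrix, no global lower bound on the pivoting tolerance, and no argument about isolated accumulation points. No convergence result is quoted.

The individual devices are classical. Halving a tolerance until there is enough descent comes from methods of feasible directions [10]. The quasi-Newton estimate follows the pattern of [1, 2], and the search along a corrected arc goes back to [8]. Deducing acceptance of the unit step from the superlinear accuracy of the trial point is an idea found in [3].

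## 2. Preliminaries and Algorithm

All iterates in [12] satisfy $w=Nx+My+q$. We therefore work with $s=(x,y)$ and regard $w$ and $z=(x,y,w)$ as affine functions of $s$. Put

$$
g(s)=Ax-b,\qquad \varphi(s)=\max\{0,g_1(s),\dots,g_p(s)\},
$$

$$
I(s)=\{j: g_j(s)=\varphi(s)\},\qquad r(s)=\min_i\sqrt{y_i^2+w_i^2}.
$$

Call an index set $J$ *independent* if the rows $a_j$, $j\in J$, are linearly independent. The following assumptions are in force throughout.

**H 2.1.** $f$ is of class $C^2$, and all principal minors of $M$ are positive.

**H 2.2.** $I(s)$ is independent for every $s$.

For $\xi\in\mathbb R^2$ and $e>0$, the Fischer–Burmeister function and its smoothing are

$$
\phi(\xi)=\xi_1+\xi_2-\|\xi\|,\qquad
\phi_e(\xi)=\begin{cases}\phi(\xi),&\|\xi\|\ge e,\\ \xi_1+\xi_2-\dfrac{\|\xi\|^2+e^2}{2e},&\|\xi\|<e.\end{cases}
$$

The gradient $\nabla\phi_e(\xi)=(1,1)-\xi/\max\{\|\xi\|,e\}$ is Lipschitz, componentwise nonnegative and never zero. Let $\Phi(s)$ and $\Phi_e(s)$ have components $\phi(y_i,w_i)$ and $\phi_e(y_i,w_i)$. These two maps have the same value and derivative wherever $r(s)\ge e$.

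The feasible set of (1.1) is $\{g\le0,\ \Phi=0\}$. A feasible point is *stationary* if $f$ has a nonnegative derivative in every direction tangent to this set. When $r(s)>0$, this is implied by the multiplier conditions

$$
\nabla f(s)+g'(s)^T\lambda+\Phi'(s)^Tv=0,\qquad 0\le\lambda\perp g(s)\le0,\qquad\Phi(s)=0. \tag{2.1}
$$

At such a point $\nabla\phi(y_i,w_i)=(w_i,y_i)/(y_i+w_i)$, so (2.1) is the stationarity system (2.4) of [12], up to a scaling of $v$.

Given a point $s$, a symmetric positive definite matrix $H$, a number $e>0$ and an independent set $J$, define

$$
h=\begin{pmatrix}g_J\\ \Phi_e\end{pmatrix},\qquad G=h'(s),\qquad K=\begin{pmatrix}H&G^T\\G&0\end{pmatrix}.
$$

The method uses the three systems

$$
K\begin{pmatrix}d_0\\ \omega_0\end{pmatrix}=-\begin{pmatrix}\nabla f(s)\\h(s)\end{pmatrix}, \tag{2.2}
$$

$$
K\begin{pmatrix}d\\ \omega\end{pmatrix}=-\begin{pmatrix}\nabla f(s)\\h(s)-\eta\end{pmatrix}, \tag{2.3}
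$$

$$
K\begin{pmatrix}\bar d\\ \bar\omega\end{pmatrix}=-\begin{pmatrix}\nabla f(s)\\h(s)+h(s+d)\end{pmatrix}. \tag{2.4}
$$

Here $\omega_0=(\lambda_0,v_0)$ and $\omega=(\lambda,v)$. The vector $\eta$ has entries $\min\{\lambda_{0,j},0\}^3$ for $j\in J$, followed by $m$ zeros. For a penalty parameter $\alpha>0$, set

$$
\theta=f+\alpha\,(\varphi+\|\Phi_e\|),
$$

$$
\psi=\nabla f(s)^Td-\alpha\,(\varphi(s)+\|\Phi_e(s)\|)+\tfrac12d_0^THd_0, \tag{2.5}
$$

$$
\rho=\tfrac12d_0^THd_0+\omega_0^T\eta=\tfrac12d_0^THd_0+\sum_{j\in J}\min\{\lambda_{0,j},0\}^4 .
$$

The norm of $\Phi_e$ may be the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. Other unmarked norms are Euclidean, and an empty determinant equals $1$.

**Algorithm B.**

**Step 0** (Initialization). Choose $s^0$, a symmetric positive definite $H_0$, positive numbers $\alpha_{-1},\delta,\varepsilon_0,e_0$, and $\beta,\sigma,\gamma\in(0,1)$. Iteration $k=0,1,\dots$ starts with $(s,H,e)=(s^k,H_k,e_k)$ and $\varepsilon=\varepsilon_0$.

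**Step 1** (Pivoting). Let $J=\{j:\varphi(s)-g_j(s)\le\varepsilon\}$. If $\det(A_JA_J^T)<\varepsilon$, halve $\varepsilon$ and repeat this step.

**Step 2** (Directions). Solve (2.2).

- If $\rho=0$ and $r(s)\ge e$, stop.
- If $\rho=0$ and $r(s)<e$, put $(s^{k+1},H_{k+1},e_{k+1})=(s,H,e/2)$ and $\alpha_k=\alpha_{k-1}$, and begin the next iteration. We call this a *null iteration*.
- If $\rho>0$, solve (2.3) and (2.4). Reset $\bar d=d$ if $\|\bar d-d\|>\|d\|$.

**Step 3** (Penalty). Let $\zeta$ be the largest $\ell_1$ norm among $\lambda_0,\ \lambda,\ 2\lambda_0-\lambda,\ v_0,\ v,\ 2v_0-v$. Put $\alpha=\alpha_{k-1}$ if $\alpha_{k-1}\ge\zeta+\delta$, and $\alpha=\max\{\alpha_{k-1}+2\delta,\zeta+\delta\}$ otherwise.

**Step 3′** (Descent test). If $\psi>-\gamma\rho$, *reject* $J$: halve $\varepsilon$ and return to Step 1. Otherwise denote the current quantities by $J_k,\alpha_k,d^k,\psi_k,\rho_k$, and so on.

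**Step 4** (Line search). Let $\tau_k$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ with

$$
\theta\big(s+\tau d+\tau^2(\bar d-d)\big)\le\theta(s)+\sigma\tau\psi. \tag{2.6}
$$

**Step 5** (Update). Put $s^{k+1}=s+\tau_kd+\tau_k^2(\bar d-d)$. Let $e_{k+1}=e/2$ if $r(s^{k+1})\le e$, and $e_{k+1}=e$ otherwise. Choose a symmetric positive definite $H_{k+1}$.

**Remark.** Algorithm B differs from Algorithm A of [12] in two places.

(i) Step 3′ is new. A rejection may require a new coefficient matrix. Since the trial sets are nested, an iteration uses at most $p+1$ different matrices, and only one if nothing is rejected.

(ii) In our copy of [12], formula (2.20) for $\psi$ lacks the term $-\alpha\varphi$ and has $d$ instead of $d_0$ in the quadratic term. We use (2.5), which matches the penalty rule (see Lemma 2.2).

The following example shows that Algorithm A fails with either formula for $\psi$.

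**Example 2.1.** For $a>0$ consider

$$
\min\ (x+a)^2+y^2\quad\text{s.t.}\quad x\le0,\quad w=y+1,\quad 0\le w\perp y\ge0 .
$$

Its only stationary point is $(x,y)=(-a,0)$. Run the method without Step 3′, with $y^0=0$, $\varepsilon_0=1$, $e_0=1/2$, and $H_k=\operatorname{diag}(2,2)$, which is the exact Hessian of the Lagrangian. Then $y=0$, $w=1$ and $e=1/2$ throughout, so we record only $x$-components. For $-1\le x\le0$,

$$
J=\{1\},\qquad d_0=-x,\qquad\lambda_0=-2a,\qquad d=-x-8a^3,
$$

and (2.4) gives $\bar d=-x+8a^3$.

(i) *Stalling.* Take $a=1/4$ and $x^0=-1/8$. Then $\rho>0$, $d=0$, $\bar d$ is reset to $0$, and $\psi\ge0$. Thus (2.6) holds with $\tau=1$, and the method produces an infinite constant sequence at a nonstationary point.

(ii) *Cycling.* Take $a=1$ and start at the minimizer $x^0=-1$. Then $\rho>0$, $d=-7$, $\bar d$ is reset to $d$, and $\psi>0$. Condition (2.6) reads $49\tau^2\le\sigma\tau\psi$, so a step is accepted and $x^1<-1$. At $x^1$ we have $J=\emptyset$, $d_0=d=\bar d=-1-x^1$ and $\psi=-d^2$. The unit step is accepted, and $x^2=x^0$.

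Both runs satisfy assumptions H 2.1–H 3.2 of [12], so the first refutes its Theorem 3.1. The second also satisfies its H 4.1, so it refutes its Theorem 4.2 under any version of H 4.2 that admits exact Hessians.

We now show that Algorithm B is well defined.

**Lemma 2.1.** *Let $J$ be independent.*

(i) *$G$ has full row rank, and $K$ is nonsingular.*

(ii) *If $J\supseteq I(s)$, $\rho=0$ and $r(s)\ge e$, then $s$ satisfies (2.1).*

**Proof.** (i) The derivative of $\Phi_e$ with respect to $y$ is $\operatorname{diag}(\mu)+\operatorname{diag}(\nu)M$, where $(\mu_i,\nu_i)=\nabla\phi_e(y_i,w_i)$. By multilinearity in the rows, its determinant is

$$
\sum_{S\subseteq\{1,\dots,m\}}\det M_{SS}\prod_{i\notin S}\mu_i\prod_{i\in S}\nu_i .
$$

All terms are nonnegative, and the term with $S=\{i:\nu_i>0\}$ is positive. Since $g_J'=(A_J\ \ 0)$, the matrix $G$ has full row rank. If $K(u,\pi)=0$, then $Gu=0$ and $u^THu=-\pi^TGu=0$. Hence $u=0$, and then $\pi=0$.

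(ii) Here $d_0=0$ and $\lambda_0\ge0$, so (2.2) gives $h(s)=0$ and $\nabla f(s)+G^T\omega_0=0$. As $g_j(s)=0$ for all $j\in I(s)$, we have $\varphi(s)=0$. As $r(s)\ge e$, we may replace $\Phi_e$ by $\Phi$. Extending $\lambda_0$ by zeros gives (2.1). ∎

**Lemma 2.2.** *If $\alpha\ge\zeta$, then*

$$
\psi\le-\rho+R,\qquad\text{where}\quad R=\sum_{j\in J}(2\lambda_{0,j}-\lambda_j)\big(g_j(s)-\varphi(s)\big).
$$

*In particular, Step 3′ does not reject a set with $R\le(1-\gamma)\rho$.*

**Proof.** Write $h=h(s)$. From (2.2) and (2.3),

$$
Gd_0=-h,\qquad Gd=\eta-h,\qquad Hd=Hd_0+G^T(\omega_0-\omega).
$$

Therefore

$$
\nabla f(s)^Td=-d_0^THd-\omega_0^TGd=-d_0^THd_0-\omega_0^T\eta+(2\omega_0-\omega)^Th .
$$

The last term is at most $R+\zeta(\varphi(s)+\|\Phi_e(s)\|)$. Substitute this in (2.5). ∎

The remainder $R$ vanishes for $J=I(s)$, but it can be positive for a larger set. This is the cause of the failure in Example 2.1.

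**Lemma 2.3.** *Fix $s^*$, $\alpha$, $e$, and a bound for $\|d\|$. There are $C>0$ and $\bar\tau\in(0,1]$ such that, whenever $s$ is close enough to $s^*$, $J\supseteq I(s^*)$, $\|\bar d-d\|\le\|d\|$ and $\psi<0$, condition (2.6) holds for*

$$
0<\tau\le\min\{\bar\tau,\ (1-\sigma)|\psi|/C\}.
$$

**Proof.** Near $s^*$, no index outside $I(s^*)$ attains the maximum defining $\varphi$. Since $Gd=\eta-h(s)$ and $\eta\le0$, for $s$ near $s^*$ and small $\tau$ we have, uniformly,

$$
\varphi(s+\tau d)\le(1-\tau)\varphi(s),\qquad\Phi_e(s+\tau d)=(1-\tau)\Phi_e(s)+O(\tau^2).
$$

Now $f$ is $C^2$, $\theta$ is locally Lipschitz, and $d_0^THd_0\ge0$. Hence the left side of (2.6) is at most $\theta(s)+\tau\psi+C\tau^2$, which proves the claim. ∎

For small $\varepsilon$, Step 1 selects $J=I(s^k)$. This set passes the determinant test by H 2.2, and it is not rejected because $R=0$. So $\varepsilon$ is halved only finitely often in each iteration. The line search ends by Lemma 2.3 with $s^*=s^k$. If the algorithm stops, then $s^k$ is an exact stationary point by Lemma 2.1(ii).

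## 3. Global Convergence of Algorithm

From now on Algorithm B generates an infinite sequence. As in [12], we assume the following.

**H 3.1.** The eigenvalues of all $H_k$ lie in an interval $[c_1,c_2]$ with $c_1>0$.

**H 3.2.** The sequence $\{s^k\}$ is bounded, and $r(s^*)>0$ at each accumulation point $s^*$.

**Lemma 3.1.** *Suppose that H 2.1–H 3.2 hold. For all large $k$, iteration $k$ is not null, $e_k=e$ and $\alpha_k=\alpha$ are constant, and $r(s^k)>e$. The quantities $K^{-1},d_0,\omega_0,d,\omega$ formed from $(s^k,H_k,e,J)$ are bounded uniformly in $k$ and in the independent set $J$. Moreover, $\tau_k\psi_k\to0$.*

**Proof.** The number $e_k$ is halved exactly when $r(s^{k+1})\le e_k$, and this includes all null iterations. Since $\liminf r(s^k)>0$, it happens finitely often.

For each of the finitely many independent sets $J$, the listed quantities are continuous functions of $(s,H)$ by Lemma 2.1(i). They are therefore bounded, by H 3.1 and H 3.2. So $\zeta_k$ is bounded. Each change of the penalty parameter adds at least $2\delta$ and requires $\alpha_{k-1}<\zeta_k+\delta$, so there are finitely many changes.

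Thus $\theta$ is eventually a fixed function, and $\theta(s^{k+1})\le\theta(s^k)-\sigma\tau_k|\psi_k|$. As $\theta(s^k)$ is bounded, $\tau_k\psi_k\to0$. ∎

For an accumulation point $s^*$, write $I^*=I(s^*)$. A hat marks a quantity formed from $(s^k,H_k,e,I^*)$, whether or not the algorithm tries $I^*$ at iteration $k$.

**Lemma 3.2.** *Suppose that H 2.1–H 3.2 hold and that $s^k\to s^*$ along a subsequence $\mathcal K$. If Step 3′ rejects $I^*$ for only finitely many $k\in\mathcal K$, then $J_k=I^*$ for all large $k\in\mathcal K$, and $\hat\rho_k\to0$ along $\mathcal K$.*

**Proof.** Fix $\bar\varepsilon=2^{-i}\varepsilon_0$, with $i\ge0$, smaller than $\det(A_{I^*}A_{I^*}^T)$ and than every gap $\varphi(s^*)-g_j(s^*)$, $j\notin I^*$. For large $k\in\mathcal K$, the tolerance $\bar\varepsilon$ selects exactly $I^*$, which passes the determinant test and is not rejected. So the tolerance never falls below $\bar\varepsilon$, and $J_k\supseteq I^*$.

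Lemma 2.3 now gives

$$
\tau_k\ge\beta\min\{\bar\tau,\ (1-\sigma)|\psi_k|/C\}.
$$

Since $\tau_k\psi_k\to0$, we get $\psi_k\to0$ along $\mathcal K$, and then $\rho_k\to0$ by Step 3′. Hence $d_0^k\to0$, and (2.2) gives $g_{J_k}(s^k)\to0$.

In particular $g_j(s^*)=0$ for $j\in I^*$, so $\varphi(s^*)=0$. An index $j\notin I^*$ then has $g_j(s^*)<0$, so it belongs to $J_k$ for only finitely many $k\in\mathcal K$. Thus eventually $J_k=I^*$ and $\hat\rho_k=\rho_k$. ∎

**Theorem 3.1.** *Under H 2.1–H 3.2, every accumulation point $s^*$ of the sequence generated by Algorithm B satisfies (2.1), and so is a stationary point of (1.1).*

**Proof.** Choose a subsequence along which $(s^k,H_k)\to(s^*,H_*)$. By continuity, $\hat R_k\to0$ and $\hat\rho_k\to\rho_*$, where $\rho_*$ is formed from $(s^*,H_*,e,I^*)$. If $\rho_*>0$, then by Lemma 2.2 the set $I^*$ is eventually not rejected, and Lemma 3.2 gives the contradiction $\hat\rho_k\to0$. So $\rho_*=0$. Since $r(s^*)\ge e$, Lemma 2.1(ii) applies. ∎

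## 4. Superlinear Convergence

Fix an accumulation point $s^*$. In this section $h=(g_{I^*},\Phi_e)$ and $G_*=h'(s^*)$. Let $\omega^*=(\lambda^*_{I^*},v^*)$ be the multiplier given by Theorem 3.1, and put

$$
L=f+\omega^{*T}h,\qquad Q=\nabla^2\big(f+v^{*T}\Phi\big)(s^*).
$$

We assume that the following two conditions hold for this one point $s^*$.

**H 4.1.** $u^T\nabla^2f(s^*)u>0$ for every $u\ne0$ with $G_*u=0$.

**H 4.2.** $\|(H_k-Q)\hat d^k\|=o(\|\hat d^k\|)$ along every subsequence on which $s^k\to s^*$.

Condition H 4.1 follows from its namesake in [12], which requires positivity on a subspace containing $\ker G_*$. Condition H 4.2 is the Dennis–Moré condition for the direction (2.3) that belongs to the active set. It holds, for example, if $H_k\to Q$.

Let $\mathcal K$ be any subsequence on which $s^k\to s^*$. For $k\in\mathcal K$, write

$$
s=s^k,\qquad u=s-s^*,\qquad t=\|u\|.
$$

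In the next two proofs all quantities are formed with $J=I^*$, and we omit hats and the index $k$. Since $r\ge e$ at $s^*$ and at all late iterates, $L$ and $\nabla L$ agree at these points with their unsmoothed versions. Taylor's formula therefore gives

$$
L(s)=f(s^*)+\tfrac12u^TQu+o(t^2),\qquad\nabla L(s)=Qu+o(t),\qquad h(s)=G_*u+o(t). \tag{4.1}
$$

**Lemma 4.1.** *Suppose that H 2.1–H 4.2 hold. Then, along $\mathcal K$,*

$$
d_0=-u+o(t),\qquad d=-u+o(t),\qquad\eta=O(t^3),\qquad(H-Q)d_0=o(t).
$$

*For all large $k\in\mathcal K$, we have $J_k=I^*$ and $\psi_k\le-\gamma c_1t^2/4$.*

**Proof.** Let $K_*$ be $K$ with $(H,G)$ replaced by $(Q,G_*)$. A short move from $s^*$ in a direction of $\ker G_*$ keeps the zero member of each pair $(y_i,w_i)$ zero and the other member positive, so $\Phi$ remains zero. Hence $Q$ and $\nabla^2f(s^*)$ define the same quadratic form on $\ker G_*$. By H 4.1 and the argument of Lemma 2.1(i), $K_*$ is nonsingular.

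By (2.2) and (4.1),

$$
K\begin{pmatrix}d_0\\ \omega_0-\omega^*\end{pmatrix}=-\begin{pmatrix}\nabla L(s)\\h(s)\end{pmatrix}=-K_*\begin{pmatrix}u\\0\end{pmatrix}+o(t). \tag{4.2}
$$

As $K^{-1}$ is bounded, $d_0$ and $\omega_0-\omega^*$ are $O(t)$. Since $\lambda^*\ge0$, it follows that $\eta=O(t^3)$, and so $(d,\omega)=(d_0,\omega_0)+O(t^3)$. Now H 4.2 gives $(H-Q)d_0=o(t)$. Because also $G\to G_*$, we may replace $K$ by $K_*$ in (4.2). This yields

$$
d_0=-u+o(t),\qquad\omega_0=\omega^*+o(t),
$$

and the same estimates hold for $d$ and $\omega$.

For large $k\in\mathcal K$ we thus have $\rho\ge c_1t^2/4$. On the other hand, $0\le\varphi(s)-g_j(s)=O(t)$ and $\lambda_j^*\ge0$ for $j\in I^*$, so

$$
R=\sum_{j\in I^*}\big(\lambda_j^*+o(t)\big)\big(g_j(s)-\varphi(s)\big)\le o(t^2).
$$

By Lemma 2.2, $I^*$ is eventually not rejected. Lemma 3.2 gives $J_k=I^*$, and Step 3′ gives the bound on $\psi_k$. ∎

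**Theorem 4.1.** *Suppose that H 2.1–H 4.2 hold. Then $\tau_k=1$ for all large $k\in\mathcal K$, and $\|s^{k+1}-s^*\|=o(\|s^k-s^*\|)$ along $\mathcal K$.*

**Proof.** Since $h'$ is Lipschitz, $h(s+d)=\eta+O(t^2)=O(t^2)$. Subtracting (2.3) from (2.4) gives

$$
\bar d-d=O(t^2),\qquad G(\bar d-d)=-h(s+d)-\eta .
$$

As $\|d\|=t+o(t)$, the vector $\bar d$ is eventually not reset. The trial point $s^+=s+\bar d$ for $\tau=1$ then satisfies

$$
s^+-s^*=o(t),\qquad h(s^+)=h(s+d)+G(\bar d-d)+O(t^3)=O(t^3).
$$

Near $s^*$ we have $\theta=L+O(\|h\|)$, and $\nabla L$ is Lipschitz with $\nabla L(s^*)=0$. Therefore

$$
\theta(s^+)=f(s^*)+o(t^2).
$$

Next, use (2.5), the relation $h(s)+Gd=\eta$, the expansions (4.1) and Lemma 4.1:

$$
\begin{aligned}
\theta(s)+\psi&=L(s)+\nabla L(s)^Td-\omega^{*T}\eta+\tfrac12d_0^THd_0\\
&=f(s^*)+\big(\tfrac12-1+\tfrac12\big)u^TQu+o(t^2)=f(s^*)+o(t^2).
\end{aligned}
$$

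Subtracting, we obtain

$$
\theta(s^+)-\theta(s)-\sigma\psi=(1-\sigma)\psi+o(t^2).
$$

This is eventually nonpositive, because $\psi\le-\gamma c_1t^2/4$. Hence $\tau_k=1$ and $s^{k+1}=s^+$. ∎

**Theorem 4.2.** *Under H 2.1–H 4.2, the whole sequence $z^k=(x^k,y^k,w^k)$ generated by Algorithm B converges to the stationary point $z^*$ corresponding to $s^*$. Moreover, $\tau_k=1$ for all large $k$, and*

$$
\|z^{k+1}-z^*\|=o(\|z^k-z^*\|).
$$

**Proof.** There are $\Delta>0$ and $k_1$ such that

$$
k\ge k_1,\quad\|s^k-s^*\|\le\Delta\quad\Longrightarrow\quad\|s^{k+1}-s^*\|\le\tfrac12\|s^k-s^*\|.
$$

Otherwise the violating iterates would contain a subsequence converging to $s^*$, contrary to Theorem 4.1. Since $s^*$ is an accumulation point, some iterate satisfies the premise, and induction gives $s^k\to s^*$. Now apply Theorem 4.1 to the whole sequence. The estimate passes to $z$, which is an injective affine function of $s$. ∎

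The additional hypothesis $e_k-e=o(\|dz^k\|)$ of [12, Theorem 4.2] is not needed, since $e_k$ is eventually constant.

Finally, Step 3′ can be dispensed with on every run that has the descent property asserted in [12].

**Corollary 4.1.** *Consider an infinite run of Algorithm A, with $\psi$ given by (2.5), that satisfies H 2.1–H 3.2. Suppose that, for some $\gamma\in(0,1)$, $\psi_k\le-\gamma\rho_k$ at every iteration that is not null. Then all its accumulation points are stationary. If one of them satisfies H 4.1, and $\|(H_k-Q)d^k\|=o(\|d^k\|)$, then the run converges superlinearly to that point.*

**Proof.** The run is a run of Algorithm B in which nothing is rejected, so Theorem 3.1 applies. By Lemma 3.2, $\hat d^k=d^k$ eventually along each subsequence converging to $s^*$. Hence H 4.2 holds, and Theorem 4.2 applies. ∎

The inequality asserted at the start of the proof of [12, Theorem 3.1] implies the descent hypothesis of this corollary, with $\gamma=c_1/(2c_2)$. The hypothesis holds automatically when the constraints $Ax\le b$ are absent, since then $R=0$.
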